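# Minimax Generalization Bounds for the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck chooses a representation $T$ of an input $X$ by optimizing an estimate of its information about an output $Y$. The estimate must therefore be accurate for all $T$ at once. Shamir, Sabato and Tishby bounded this uniform error for the plug-in estimate. We determine how small it can be made by any estimator. When $|\mathcal T|\le|\mathcal X|\le|\mathcal Y|$, uniform accuracy $\epsilon$ takes

$$\Theta\left(\frac{|\mathcal T||\mathcal X|}{\epsilon^2}+\frac{|\mathcal T||\mathcal Y|}{\epsilon\log(2+|\mathcal Y|/|\mathcal X|)}\right)$$

samples, with universal constants. A new estimator attains this rate, while the plug-in estimate provably loses the logarithm. When $|\mathcal Y|<|\mathcal X|$, we find the optimal rate, and show that the plug-in estimate attains it, up to a factor $(\log|\mathcal T|)^{o(1)}$ in one term. We also give bounds for both estimators that tighten as $T$ becomes more compressed.

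## 1 Introduction

The Information Bottleneck (IB) method (Tishby, Pereira and Bialek, 1999) compresses a variable $X$ into a representation $T$ that remains informative about a second variable $Y$. In text analysis, for instance, $X$ may be a document, $Y$ a word in it, and $T$ a soft clustering of the documents. The joint distribution is known only through a table of counts, most of whose entries may be zero. Since $T$ is fitted to this table, its apparent information about $Y$ can be misleading.

The finite sample study of this issue began with (Shamir, Sabato and Tishby, 2008), which we refer to as SST. Their main result, Thm. 2, bounds the error of the plug-in estimates of $I(X;T)$ and $I(Y;T)$ simultaneously for all $T$. Their Thm. 3 is its worst-case form for a given cardinality of $T$, and their Thm. 4 expresses it through $I(X;T)$.

Much of the later work concerns prediction losses. The bound of (Vera, Piantanida and Rey Vega, 2018) controls the cross-entropy gap when the marginals and the decoder are bounded away from zero. The bounds of (Kawaguchi, Deng, Ji and Huang, 2023) and (Sefidgaran, Zaidi and Krasnowski, 2023) involve complexity terms that depend on the learning algorithm. Closer to our setting are the PAC-Bayesian analysis of co-clustering in (Seldin and Tishby, 2010), and the continuity bounds of (Diaz, Wang, Calmon and Sankar, 2020), which are uniform over channels but rest on estimating the whole joint distribution. For a single entropy, estimators that beat the plug-in are known (Valiant and Valiant, 2011; Jiao, Venkat, Han and Weissman, 2015; Wu and Yang, 2016). Their guarantees do not cover a representation fitted to the same sample.

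These results leave three questions: (i) What is the true order of the uniform error of the plug-in estimate? (ii) Can another estimator do better for all representations at once? (iii) What error is unavoidable?

In this paper we answer all three. The answers are exact up to universal constants when $|\mathcal Y|\ge|\mathcal X|$, and up to a factor smaller than any power of $\log|\mathcal T|$ otherwise.

Sec. 2 fixes the setting, and Sec. 3 states the upper and lower bounds. Sec. 4 draws their consequences for learning, and Sec. 5 compares them with entropy estimation. The proofs are collected in Sec. 6, and Sec. 7 describes what remains open.

## 2 The Information Bottleneck Framework

Let $(X,Y)$ have an unknown distribution $p$ on a finite set $\mathcal X\times\mathcal Y$. A representation $T$ with values in $\mathcal T$ is specified by an *encoder* $W(t|x)$, so that $T-X-Y$ is a Markov chain. The encoder is *hard* if $T$ is a function of $X$. The IB method minimizes

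$$I(X;T)-\beta I(Y;T).\tag{1}$$

We observe $m$ independent draws from $p$. A hat marks a quantity computed from their empirical distribution $\hat p$.

We write $n=|\mathcal X|$, $d=|\mathcal Y|$ and $k=|\mathcal T|$, all at least 2. Logarithms are natural. The letters $c,C$ denote positive universal constants, and $\lesssim,\asymp$ hide only such constants. Put

$$s=\min\{d,\log k\},\qquad \ell=\log\min\{k,2d/s\},$$

so that $\log2\le\ell\le s\le\log k$. Our bounds are built from three terms:

$$\mathcal A=\ell\sqrt{\frac{ns}{m}},\qquad \mathcal B=\sqrt{\frac{k\min\{n,d\}}{m}},\qquad \mathcal C=\frac{kd}{m\log(2+d/n)}.$$

An *estimator* uses the sample, and possibly independent randomness, to assign a number to every encoder with $k$ outputs. Its *uniform error* is the supremum over these encoders of the distance from that number to $I(Y;T)$. We use the same terms for $I(X;T)$.

The upper bounds are stated at confidence $1-e^{-n}$. Unused letters can be added to $\mathcal X$, so confidence $1-\delta$ follows by taking $n=\max\{|\mathcal X|,\lceil\log(1/\delta)\rceil\}$.

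## 3 Finite Sample Analysis

We start with the plug-in estimate.

**Theorem 1.** *For any $p$, with probability at least $1-e^{-n}$, the following hold for all $k$ with $ns\le m$ and all $T$ with $k$ values:*

$$|I(X;T)-\hat I(X;T)|\le C\log(\min\{k,n\})\sqrt{n/m},$$

$$|I(Y;T)-\hat I(Y;T)|\le C\left(\mathcal A+\mathcal B+\frac{kd}{m}\right).$$

*For hard encoders the term $\mathcal B$ can be omitted.*

For $I(X;T)$, Thm. 3 of SST has the leading term $\sqrt{nk/m}\,\log m$. Thus a factor $\sqrt k\log m$ is replaced by $\log k$.

For $I(Y;T)$, the comparison requires a correction. The proof of SST applies a concentration bound to $\hat p(x|y)$ with sample size $m$, although only $m\hat p(y)$ points carry the label $y$. As a result, the bounds on $I(Y;T)$ in their Thms. 2 and 3 do not hold as printed. At $n=k$, $d=k^2$ and $m=k^3$ these bounds tend to zero, whereas Thm. 3(b) below shows that the error does not. With the correct sample sizes, their argument gives about $\sqrt{nkd/m}\,\log m$. No product of all three cardinalities appears in Thm. 1.

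When $d$ is large, the bias term $kd/m$ dominates. We now define an estimator that reduces it. Assume $m\ge nk$, and let $L=2+\lfloor\frac18\log(m/(nk))\rfloor$. Set

$$Q_L(u)=\sum_{j=0}^L\binom Lj\frac{u^j}{j!},\qquad a_i=(-1)^i\,i!\int_0^\infty\frac{e^{-u}}{Q_L(u)}\sum_{j=i+1}^L\binom Lj\frac{u^{j-1-i}}{j!}\,du,$$

so that $a_i=0$ for $i\ge L$. With $\psi$ the digamma function, our substitute for $j\log j$ is

$$\eta(0)=0,\qquad \eta(j)=j\,(\psi(j)-a_{j-1})\quad(j\ge1).$$

Draw one Poisson variable $M$ with mean $m/2$, and keep the first $M$ sample points. If $M\notin[m/4,m]$, output zero. Otherwise, given an encoder $A$, draw $T_i\sim A(\cdot|X_i)$ independently for $i\le M$. Let $M_{ty}$ count the pairs $(T_i,Y_i)=(t,y)$, with marginal counts $M_t$ and $M_y$. Define

$$S(A)=\frac1M\,\mathbb E\Big[\sum_{t,y}\eta(M_{ty})-\sum_t\eta(M_t)-\sum_y\eta(M_y)+\eta(M)\Big],$$

where the expectation is over the $T_i$ alone.

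Finally, for an encoder $W$, let $W_N$ be the random encoder whose row $W_N(\cdot|x)$ is the empirical distribution of $N$ draws from $W(\cdot|x)$, independently for each $x$. Taking $N$ to be the least power of two with $N\ge m/n$, we define

$$\tilde I(Y;T)=\mathbb E\,S(W_N),$$

where the expectation is over $W_N$. Given the sample, each count is a sum of independent mixed binomial variables. Hence, once $\eta$ is tabulated, $\tilde I$ can be evaluated by convolution in polynomially many arithmetic operations.

**Theorem 2.** *There is a universal $C_0$ such that for any $p$ and any $m\ge C_0nk$, with probability at least $1-e^{-n}$, all $T$ with $k$ values satisfy*

$$|I(Y;T)-\tilde I(Y;T)|\le C\left(\sqrt{\frac{nk}{m}}+\frac{kd}{m\log(m/(nk))}\right).$$

The next theorem shows that each term is necessary. For a sufficiently large universal $C$, let

$$\omega(x)=\left\lceil\exp\left(C\sqrt{\log(x+3)\log\log(x+3)}\right)\right\rceil=x^{o(1)}.$$

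**Theorem 3.** *Let $n\ge4$ and $k\le n$. In each of the following cases there is a distribution $p$ under which the stated bound holds with probability at least $1/10$.*

*(a) Any given estimator of $I(Y;T)$ has uniform error at least*

$$c\min\left\{1,\ \frac{\mathcal A}{\omega(\ell)}+\mathcal B+\mathcal C\right\}.$$

*(b) The plug-in estimate $\hat I(Y;T)$ has uniform error at least $c\min\{1,kd/m\}$.*

*(c) Any given estimator of $I(X;T)$ has uniform error at least $c\log k\cdot\min\{1,\sqrt{n/m}\}$.*

## 4 A Learning Theoretic Perspective

Suppose that $I(X;T)$ and $I(Y;T)$ are estimated with uniform errors $\epsilon_X$ and $\epsilon_Y$. Then, for every $\beta$, minimizing the estimate of Eq. (1) over encoders with $k$ outputs loses at most $2(\epsilon_X+\beta\epsilon_Y)$ against the best such encoder. The estimated value is also reliable at every local optimum. We now examine the cost of this guarantee and the effect of compression on it.

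### 4.1 Sample Complexity

Let $m^*(\epsilon)$ be the least sample size at which some estimator of $I(Y;T)$ has uniform error at most $\epsilon$ with probability at least $0.95$, for every $p$.

**Corollary 1.** *Let $n\ge4$ and $k\le n$, and let $\epsilon$ be below a universal constant. Then*

$$m^*(\epsilon)\lesssim\frac{ns\ell^2+k\min\{n,d\}}{\epsilon^2}+\frac{kd}{\epsilon\log(2+d/n)},$$

*and the reverse inequality holds with $\ell/\omega(\ell)$ in place of $\ell$. In particular, for $d\ge n$,*

$$m^*(\epsilon)\asymp\frac{nk}{\epsilon^2}+\frac{kd}{\epsilon\log(2+d/n)}.$$

*The sample complexity of the plug-in estimate obeys the same bounds with $\log(2+d/n)$ deleted.*

Thus, for fixed $k$ and $\epsilon$, all representations can be evaluated from $o(d)$ samples if and only if $n=o(d)$. The plug-in estimate always needs $\Omega(d)$ samples.

The results also separate soft from hard clustering. When $n=d=k$, soft encoders require order $n^2/\epsilon^2$ samples. By Thm. 1, order $n\log^3n/\epsilon^2+n^2/\epsilon$ samples suffice for hard ones.

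### 4.2 I(X;T) as a Regularization Term

The next bound depends on the representation that is chosen.

**Theorem 4.** *Let $m\ge3$, and suppose that $\rho=(ns+k\min\{n,d\})\log^2(m)/m$ is at most 1. For any $p$, with probability at least $1-e^{-n}$, all $T$ with $k$ values satisfy*

$$|I(Y;T)-\hat I(Y;T)|\le C\left(\sqrt{\rho\,I(Y;T)}+\rho+\frac{kd}m\right).$$

*If also $d>n$ and $m\ge C_0nk$, they satisfy*

$$|I(Y;T)-\tilde I(Y;T)|\le C\left(\sqrt{\rho\,I(Y;T)}+\rho^{3/4}+\frac{kd}{m\log(m/(nk))}\right).$$

Since $I(Y;T)\le I(X;T)$, the leading term is at most $C\log m\sqrt{nk\,I(X;T)/m}$. The corresponding term in Thm. 4 of SST has $1/\min_xp(x)$ in place of $\sqrt n$. That factor is at least $n$ and can be arbitrarily large.

## 5 Relationship with Entropy Estimation

For one $T$ fixed in advance, $I(Y;T)$ is a combination of three entropies. By (Jiao et al., 2015; Wu and Yang, 2016), it can be estimated with error of order $kd/(m\log(kd))+\log(kd)/\sqrt m$. From those papers we take the use of polynomial approximation to reduce bias, and of moment matching to prove lower bounds. The function $j\psi(j)$ comes from (Grassberger, 2003).

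Uniformity over $T$ reduces the saving from $\log(kd)$ to $\log(2+d/n)$. Our lower bound explains why. By changing a soft encoder, one can probe about $nk$ separate blocks of the joint distribution, each containing about $d/n$ labels. A uniform estimator must solve an entropy estimation problem in most of these blocks. When $d\le n$ the blocks have constant size, and the saving disappears.

## 6 Proofs

We write $\mathrm D$ for the Kullback-Leibler divergence, and $\mathrm H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. An event is called *likely* if it fails with probability at most $k^{-10n}$, or if it does not involve $k$ and fails with probability at most $2^{-10n}$. Each upper bound uses fewer than twenty likely events for each $k$. All of them therefore hold together with probability at least $1-e^{-n}$.

### 6.1 Proof of Thm. 1

We first reduce the error to a term that is linear in $\hat p-p$. We then bound this term in two ways, according to which of $d$ and $n$ is smaller.

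For a distribution $P$ on $\mathcal T\times\mathcal Y$, let $\imath_P=\log\frac{P(t,y)}{P(t)P(y)}$ on its support. The mutual information under $Q\ll P$ is

$$I_Q=\mathbb E_Q\imath_P+\mathrm D(Q\|P)-\mathrm D(Q_T\|P_T)-\mathrm D(Q_Y\|P_Y).$$

By data processing,

$$|I_Q-\mathbb E_Q\imath_P|\le \mathrm D(Q\|P).\tag{2}$$

We also have

$$\mathbb E_Pe^{-\imath_P}\le1,\qquad \mathbb E_Pe^{\imath_P}=\sum_{t,y}P(t|y)P(y|t)\le\min\{k,d\}.\tag{3}$$

Let $P_W$ and $\hat P_W$ be the laws of $(T,Y)$ under $p$ and $\hat p$, with mutual informations $I(W)$ and $\hat I(W)$. Put

$$\xi_W=\hat P_W-P_W,\quad \imath_W=\imath_{P_W},\quad Z(W)=\langle\xi_W,\imath_W\rangle,\quad D^*=\sup_W\mathrm D(\hat P_W\|P_W).$$

Then Eq. (2) gives

$$|\hat I(W)-I(W)-Z(W)|\le D^*.\tag{4}$$

We use the following standard bounds.

**Lemma 1.** *(a) Let $G_1,\dots,G_r$ be independent with $\mathbb E[e^{|G_i|}-1-|G_i|]\le v$, and let $\mathcal F$ be a $\sigma$-field. With probability at least $1-2e^{-u}$,*

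$$\Big|\mathbb E\Big[\sum_i(G_i-\mathbb EG_i)\,\Big|\,\mathcal F\Big]\Big|\le2\sqrt{rvu}+2u.$$

*(b) If $\mathbb E_P[e^{|g|}-1-|g|]\le v$ and $\mathrm D(Q\|P)\le D$, then $|\mathbb E_Qg-\mathbb E_Pg|\le2\sqrt{vD}+2D$.*

*Proof.* For $|\lambda|\le1$, the power series gives $\log\mathbb Ee^{\lambda(G-\mathbb EG)}\le\mathbb E[e^{\lambda G}-1-\lambda G]\le\lambda^2v$. For (a), apply conditional Jensen and Chernoff's bound. For (b), apply the Donsker-Varadhan inequality. In both cases, finish with $\inf_{0<\lambda\le1}(\lambda a+b/\lambda)\le2\sqrt{ab}+2b$. $\square$

Part (a) applies to $m\langle\xi_W,g\rangle$ for fixed $W$ and $g$: take $G_i=g(T_i,Y_i)$ and condition on the sample.

Thm. I.3 of (Agrawal, 2020) states that the empirical distribution of $m$ draws from a law $P$ on $K$ letters satisfies $\mathbb Ee^{\lambda m\mathrm D(\hat P\|P)}\le(1-\lambda)^{-(K-1)}$ for $0\le\lambda<1$. Hence $m\mathrm D(\hat P\|P)\le2K+2u$ with probability at least $1-e^{-u}$.

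This already proves the bound on $I(X;T)$. Take $Y=X$. It is likely that $\mathrm D(\hat p_X\|p_X)\lesssim n/m$, and this divergence bounds $D^*$. By Eq. (3) and Jensen's inequality, $g=\imath_W/\log(1+\min\{k,n\})$ satisfies $\mathbb Ee^{|g|}\le e$. Lemma 1(b) and Eq. (4) give the claim, since $n\lesssim m$.

We return to general $Y$. As in (Seldin and Tishby, 2010), we regard $W$ as the mean of a random hard encoder $f$, with independent values $f(x)\sim W(\cdot|x)$. Apply Agrawal's bound to $p$ and to each of the $k^n$ laws $P_f$. By data processing and joint convexity, it is likely that

$$D^*\lesssim\frac{\min\{nd,\ n\log k+kd\}}m\le\frac{ns+kd}m.\tag{5}$$

**Lemma 2.** *If $ns\le m$, it is likely that $|Z(W)|\lesssim\mathcal A+\sqrt{kd/m}+kd/m$ for all $W$, and that $|Z(f)|\lesssim\mathcal A$ for all hard $f$.*

*Proof.* Let $\pi=p_Y$ if $k\le2d/s$, and let $\pi$ be uniform on $\mathcal Y$ otherwise. Put $g_W=\log(P_W(y|t)/\pi(y))$. For a constant encoder $f_0$,

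$$Z(W)=\langle\xi_W,g_W\rangle-\langle\xi_{f_0},g_{f_0}\rangle.$$

It therefore suffices to bound $\langle\xi_W,g_W\rangle$. Split

$$g_W=-(-g_W)_++(g_W-\ell)_++\bar g_W,\qquad \bar g_W=\min\{(g_W)_+,\ell\}.$$

*The first two parts.* We have $\mathbb E_{P_W}e^{(-g_W)_+}\le2$. If $k\le2d/s$, then $\ell=\log k$, and Eq. (3) also gives $\mathbb E_{P_W}e^{(g_W-\ell)_+}\le2$. By Lemma 1(b), each such part contributes at most $C(\sqrt{D^*}+D^*)$.

By Eq. (5), this is within the first claimed bound, and it is $O(\mathcal A)$ if $s=d$. If $s=\log k$, Lemma 1(a) and a union bound give $O(\sqrt{ns/m})$ for all hard encoders.

It remains to treat $(g_W-\ell)_+$ when $\pi$ is uniform and $\ell=\log(2d/s)$. At most $(ed/j)^{nj}$ sets $E\subseteq\mathcal X\times\mathcal Y$ have at most $j$ points for each $x$. By Hoeffding's inequality, it is likely that for all $1\le j\le d$ all these sets satisfy

$$|\hat p(E)-p(E)|\lesssim\sqrt{nj\log(ed/j)/m}.$$

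The set $\{g_W>a\}$ has at most $de^{-a}$ points for each $t$. Its $\xi_W$-mass is the mean over $f$ of $(\hat p-p)\{(x,y):g_W(f(x),y)>a\}$. Therefore

$$|\langle\xi_W,(g_W-\ell)_+\rangle|\lesssim\int_\ell^\infty\sqrt{\frac{nd\,e^{-a}(1+a)}m}\,da\lesssim\sqrt{\frac{ns(1+\ell)}m}\lesssim\mathcal A.$$

*The bounded part.* If $s=d$, then $\ell=\log2$, and Lemma 1(b) gives $O(\mathcal A)$. Assume $s=\log k$, and write

$$\langle\xi_W,\bar g_W\rangle=\mathbb E_f\langle\xi_f,\bar g_f\rangle-\mathbb E_f\langle\xi_f,\bar g_f-\bar g_W\rangle.$$

By Hoeffding's inequality, it is likely that $|\langle\xi_f,\bar g_f\rangle|\lesssim\mathcal A$ for all $f$. This completes the proof for hard encoders.

For the second term, define on the support of $P_f$

$$z=\log\frac{P_f(t,y)}{P_W(t,y)},\qquad z_0=\log\frac{P_f(t)}{P_W(t)},\qquad h=\min\{(\bar g_f-\bar g_W)_+,\,z_+\}.$$

The difference $\bar g_f-\bar g_W$ lies between $0$ and $g_f-g_W=z-z_0$. So $h'=\bar g_f-\bar g_W-h$ satisfies $-(z_0-z)_+\le h'\le(-z_0)_+$, and

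$$\mathbb E_{P_f}e^{|h'|}\le1+\mathbb E_{P_f}e^{z_0-z}+\mathbb E_{P_f}e^{-z_0}\le3.$$

Lemma 1(b) bounds the contribution of $h'$ by $C(\sqrt{D^*}+D^*)$.

There are at most $(ekd/j)^j\le e^{2\sqrt{jkd}}$ subsets of $\mathcal T\times\mathcal Y$ of size $j$. By Hoeffding's inequality, it is likely that all $f$ and all $E\subseteq\mathcal T\times\mathcal Y$ satisfy

$$|\xi_f(E)|\lesssim\sqrt{\big(n\log k+\sqrt{kd|E|}\big)/m}.$$

On $E_a=\{h>a\}$ we have $P_f>e^aP_W$. Since $\mathbb E_fP_f=P_W$, Markov's inequality gives $\mathbb E_f|E_a|\le kd\,e^{-a}$. As $0\le h\le\ell$, Jensen's inequality yields

$$\mathbb E_f|\langle\xi_f,h\rangle|\lesssim\int_0^\ell\sqrt{\frac{n\log k+kd\,e^{-a/2}}m}\,da\lesssim\mathcal A+\sqrt{\frac{kd}m}.\qquad\square$$

The second bound combines Maurey's empirical method (Pisier, 1981) with chaining. The encoder $W_N$ is the average of $N$ independent copies of $f$. It lies in the set $\mathcal W_N$ of encoders whose entries are multiples of $1/N$. The quantity $u_N=\log|\mathcal W_N|=n\log\binom{N+k-1}{N}$ satisfies

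$$n\log(N+k-1)\le u_N\le\begin{cases}nN\log(2ek/N),&N\le k,\\ nk\log(2eN/k),&N\ge k.\end{cases}\tag{6}$$

Since $P_f(t,y)\le p(y)$, its variance over $f$ is at most $p(y)P_W(t,y)$. Hence

$$\mathbb E\,\chi^2(P_{W_N}\|P_W)\le k/N.\tag{7}$$

Apply Eq. (2) to $P_{W_N}$ and $P_W$, and use $\mathrm D\le\chi^2$. The same argument works under $\hat p$, so

$$|\mathbb EI(W_N)-I(W)|\le k/N,\qquad|\mathbb E\hat I(W_N)-\hat I(W)|\le k/N.\tag{8}$$

**Lemma 3.** *Let $\gamma=nk/m\le1$, and let $N\le8m/n$ be a power of two. It is likely that $|\mathbb EZ(W_N)|\lesssim\sqrt\gamma$ for all $W$, where the expectation is over $W_N$.*

*Proof.* Apply Lemma 1(a) to $\imath_f/\log(k+1)$. It is likely that all hard $f$ have $|Z(f)|\lesssim\sqrt{n\log^3k/m}\lesssim\sqrt\gamma$. This bounds $\mathbb EZ(W_1)$.

For $j=1,2,4,\dots,N/2$, let $A,A'$ be independent copies of $W_j$, and let $B=(A+A')/2$. By symmetry, $\mathbb EZ(B)=\mathbb E\langle\xi_A,\imath_B\rangle$. Thus

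$$\mathbb EZ(W_j)-\mathbb EZ(W_{2j})=\mathbb E\langle\xi_A,z-z_0\rangle,\qquad z=\log\frac{P_A(t,y)}{P_B(t,y)},\quad z_0=\log\frac{P_A(t)}{P_B(t)}.$$

Fix any $A\in\mathcal W_j$ and $B\in\mathcal W_{2j}$ with $A\le2B$, and let $v=\mathrm H^2(P_A,P_B)$. Use $e^x-1-x\le(e^x-1)^2/2$ for $x\ge0$, and consider the cases $P_A\le P_B$ and $P_B<P_A\le2P_B$ separately. This gives

$$\mathbb E_{P_A}\big[e^{|z|/2}-1-|z|/2\big]\le v.$$

The same holds for $z_0$, because marginalization decreases $\mathrm H^2$.

There are at most $e^{2u_{2j}}$ such pairs. Apply Lemma 1(a) with $u=Cu_{2j}$, and sum the failure probabilities using the lower bound in Eq. (6). It is then likely that, for all $j$ and all pairs,

$$|\langle\xi_A,z-z_0\rangle|\lesssim\sqrt{v\,u_{2j}/m}+u_{2j}/m.$$

For the random pair, Eq. (7), the bound $\mathrm H^2\le\chi^2$ and the triangle inequality give $\mathbb Ev\le\min\{2,3k/j\}$. By Eq. (6), the square root terms sum to at most

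$$C\sqrt\gamma\left(\sum_{2j\le k}\sqrt{\frac jk\log\frac{ek}j}+\sum_{2j>k}\sqrt{\frac kj\log\frac{4ej}k}\right)\lesssim\sqrt\gamma,$$

since $j$ runs over powers of two. As $N/k\le8/\gamma$, the remaining terms sum to at most $C\gamma\log^2(e/\gamma)\lesssim\sqrt\gamma$. $\square$

We can now finish the proof. If $d\le n$ or $kd>m$, then $\sqrt{kd/m}\le\mathcal B+kd/m$, and Lemma 2 with Eqs. (4) and (5) gives the bound on $I(Y;T)$. The same argument gives the statement on hard encoders in all cases.

Otherwise $d>n$ and $\gamma\le1$, so $\mathcal B=\sqrt\gamma$. Take the least power of two $N\ge m/n$. By Eqs. (4) and (8),

$$|\hat I(W)-I(W)|\le2\gamma+D^*+|\mathbb EZ(W_N)|.\tag{9}$$

Lemma 3 and Eq. (5) complete the proof.

### 6.2 Proof of Thm. 2

**Lemma 4.** *We have $|\eta(j)-j\log j|\le2^{L+1}$ for all $j$. If $J$ is Poisson with mean $\lambda$, then $|\mathbb E\eta(J)-\lambda\log\lambda|\le3/L$.*

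*Proof.* Since $Q_L\ge1$ on $[0,\infty)$,

$$|a_i|\le\sum_{j>i}\binom Lj\frac{i!\,(j-1-i)!}{j!}\le\frac{2^L}{i+1}.$$

Together with $0\le\log j-\psi(j)\le1/j$, this proves the first claim.

For the second we may assume $\lambda>0$. From $\psi(j+1)=\psi(1)+\int_0^1(1-(1-x)^j)\,dx/x$ and the standard formula for the exponential integral,

$$\mathbb E\psi(J+1)=\psi(1)+\int_0^1\frac{1-e^{-\lambda x}}x\,dx=\log\lambda+e^{-\lambda}\int_0^\infty\frac{e^{-u}}{u+\lambda}\,du.$$

Dividing $u^j-(-\lambda)^j$ by $u+\lambda$ shows that

$$\mathbb Ea_J=e^{-\lambda}\int_0^\infty\frac{e^{-u}}{u+\lambda}\cdot\frac{Q_L(u)-Q_L(-\lambda)}{Q_L(u)}\,du.$$

Since $\mathbb E\eta(J)=\lambda\,\mathbb E[\psi(J+1)-a_J]$, we obtain

$$\mathbb E\eta(J)-\lambda\log\lambda=e^{-\lambda}Q_L(-\lambda)\int_0^\infty\frac{\lambda}{u+\lambda}\cdot\frac{e^{-u}}{Q_L(u)}\,du.$$

Now $Q_L(-\lambda)$ is the Laguerre polynomial of degree $L$, whose absolute value is at most $e^{\lambda/2}$ for $\lambda\ge0$ (Szegő, 1975, Sec. 7.21). Also, $Q_L(u)\ge(1+Lu/3)^2$ because $L\ge2$. The right side is therefore at most $3/L$ in absolute value. $\square$

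Let $\gamma=nk/m$. For the analysis, extend the sample to an infinite i.i.d. sequence, and compute $Z$ from its first $M$ points. If $C_0$ is large, it is likely that $M\in[m/4,m]$.

Define $R(j,\lambda)=\eta(j)-j\log\lambda-j+\lambda$, with $R(0,0)=0$. By Lemma 4,

$$|\mathbb ER(J,\lambda)|\le3/L,\qquad |R(J,\lambda)|\le2^{L+1}+V,\qquad V=J\log(J/\lambda)-J+\lambda.$$

The two Poisson Chernoff bounds give $\Pr(V>x)\le2e^{-x}$, so $\mathbb Ee^{V/2}\le3$. It follows that

$$\mathbb E\exp\big(|R(J,\lambda)|/2^{L+1}\big)\le3e.\tag{10}$$

Fix $A\in\mathcal W_N$. Unconditionally, the counts $M_{ty}$ are independent Poisson variables with means $(m/2)P_A(t,y)$. The families $(M_t)$ and $(M_y)$ likewise consist of independent Poisson variables.

In the definition of $S(A)$, substitute $\eta(j)=j\log\lambda+(j-\lambda)+R(j,\lambda)$, where $\lambda$ is the mean of the count in question. The terms $j-\lambda$ cancel. The logarithmic terms add up to $\sum M_{ty}\imath_A(t,y)$, whose expectation over the $T_i$ is $M(I(A)+Z(A))$.

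Four sums of $R$-terms remain, each with at most $kd$ independent summands. Apply Lemma 1(a) and Eq. (10) to each, with $u=Cu_N$ and with $\mathcal F$ generated by $M$ and the sample. It is likely that all $A\in\mathcal W_N$ satisfy

$$|S(A)-I(A)-Z(A)|\lesssim\frac{kd/L+2^L\sqrt{kd\,u_N}+2^Lu_N}{m}\lesssim\frac{kd}{mL}+\frac{L4^Lu_N}m.$$

Here $u_N/m\lesssim\gamma\log(1/\gamma)$ and $4^L\lesssim\gamma^{-1/5}$, so the last term is $O(\gamma^{3/4})$. Averaging over $A=W_N$ and using Eq. (8), we get for all $W$

$$|\tilde I(W)-I(W)|\lesssim|\mathbb EZ(W_N)|+\gamma^{3/4}+\frac{kd}{m\log(1/\gamma)}.\tag{11}$$

Given $M\in[m/4,m]$, we have $nk\le M$ and $N\le8M/n$. Lemma 3, applied conditionally on $M$, bounds the first term by $C\sqrt\gamma$. This proves the theorem.

### 6.3 Proof of Thm. 3

For part (a) it suffices to obtain each of the three terms separately.

#### The terms $\mathcal B$ and $\mathcal C$

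Both come from one construction of Assouad type. Put

$$K=\min\{\lfloor k/2\rfloor,\lfloor n/4\rfloor\}\asymp k,\qquad G=\min\{\lfloor d/2\rfloor,\lfloor n/4\rfloor\}\asymp\min\{n,d\},$$

and let $\Psi(u)=(u+1)\log(u+1)-u\log u$.

**Lemma 5.** *Let $r$ be a positive integer with $2Gr\le d$. Set $\lambda=50m/(KGr)$ and $c_0=400^{-2}$. Let $U_+,U_-\ge0$ be bounded random variables with means at most 2, and let $\pi_\pm$ be the law of a Poisson variable with random mean $\lambda U_\pm$. Suppose that*

$$\Delta=\mathbb E\Psi(U_+)-\mathbb E\Psi(U_-)>0,\qquad \operatorname{Var}\Psi(U_\pm)\le c_0r\Delta^2,\qquad \mathrm H^2(\pi_+,\pi_-)\le c_0/r.$$

*Then every estimator has, for some $p$, uniform error at least $\Delta/4000$ with probability at least $1/10$.*

*Proof.* Let $a\in[K]$, $g\in[G]$, $j\in[r]$ and $\alpha,\beta\in\{\pm1\}$. We use labels $(g,\beta,j)$, *signal* inputs $(a,\alpha)$, and separate *mask* inputs $(g,\beta)$. Draw independent uniform signs $\sigma_{ag}$, and assign weights as follows:

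- The mask input $(g,\beta)$ has weight $K$ on each label $(g,\beta,j)$.
- The signal input $(a,\alpha)$ has, on the label $(g,\beta,j)$, an independent weight $U$ distributed as $U_{\sigma_{ag}\alpha\beta}$.

Divide by the total weight $w\ge2KGr$ to obtain $p$.

For a sign matrix $\tau$, define an encoder $W^\tau$ with outputs $(a,\alpha)$. It sends each signal input to itself. It sends the mask input $(g,\beta)$ to $(a,\tau_{ag}\beta)$ with $a$ uniform. The cell $((a,\alpha),(g,\beta,j))$ then has probability $(U+\mathbf 1[\alpha\beta=\tau_{ag}])/w$. Every output receives mask weight $Gr$, so neither $H(T)$ nor $H(Y)$ depends on $\tau$. Consequently

$$I(W^\sigma)-I(W^\tau)=\frac1w\sum_{(a,g):\,\tau_{ag}\ne\sigma_{ag}}\Delta_{ag}.\tag{12}$$

Here $\Delta_{ag}$ is the sum of $\Psi(U)$ over the $2r$ cells of block $(a,g)$ drawn from $U_+$, minus the sum over the $2r$ cells drawn from $U_-$. It has mean $2r\Delta$ and standard deviation at most $r\Delta/200$.

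Generate independent Poisson counts whose means are $\lambda$ times the weights. In random order, these form an i.i.d. sample from $p$ whose size is Poisson with mean at least $100m$. Run the estimator on the first $m$ points, and let $\hat\tau$ maximize its estimate of $I(W^\tau)$. If there are too few points, choose $\hat\tau$ arbitrarily.

The blocks are independent, so the posterior of $\sigma_{ag}$ depends only on the $4r$ counts in its block. The two possible laws of these counts have total variation distance at most $\sqrt{4r\,\mathrm H^2(\pi_+,\pi_-)}\le1/8$. Each sign $\hat\tau_{ag}$ is therefore wrong with probability at least $7/16$. Hence at least $KG/4$ signs are wrong with probability at least $1/4$.

By the inequalities of Chebyshev and Markov, each of the following fails with probability at most $1/50$:

- There are at least $m$ points.
- $\sum_{a,g}|\Delta_{ag}-2r\Delta|\le KGr\Delta/4$.
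- $w\le500KGr$.

All four events hold together with probability at least $0.19$. On them, Eq. (12) gives $I(W^\sigma)-I(W^{\hat\tau})\ge\Delta/2000$, so the uniform error is at least $\Delta/4000$. Some realization of $p$ has at least this probability of error. $\square$

To obtain $\mathcal B$, take $r=1$ and $U_\pm=1\pm\epsilon$, where $\epsilon=c\min\{1,\lambda^{-1/2}\}$. Then $\mathrm H^2(\pi_+,\pi_-)\le2\lambda\epsilon^2\le c_0$ for small $c$. Since $\Psi'(u)=\log(1+1/u)$, we have $\Delta\ge\epsilon/2\gtrsim\min\{1,\mathcal B\}$.

To obtain $\mathcal C$, we need weights with matching moments.

**Lemma 6.** *For every integer $L\ge1$ and $0<h\le1$, there are $U_\pm\in[0,hL^2]$ with the same first $L$ moments, with means at most $Ch$, and with $\mathbb E\Psi(U_+)-\mathbb E\Psi(U_-)\ge ch$.*

*Proof.* Let $F(x)=(1+2x)(1+3x)\prod_{i=1}^L(1+x/i^2)$, and expand

$$\frac1{xF(x)}=\sum_v\frac{w_v}{x+v},\qquad v\in\{0,\tfrac13,\tfrac12,1,4,\dots,L^2\}.$$

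The left side is $O(x^{-L-3})$ at infinity, so $\sum_vw_vv^l=0$ for $0\le l\le L$.

We have $w_0=1$. The weights $w_{1/3}$ and $w_{1/2}$ are bounded, because $\prod_i(1-1/(2i^2))\ge1-\pi^2/12$. The identity

$$\prod_{l\le L,\,l\ne i}\Big|1-\frac{i^2}{l^2}\Big|=\frac{(L-i)!\,(L+i)!}{2\,(L!)^2}\ge\frac12$$

gives $|w_{i^2}|\le2/((2i^2-1)(3i^2-1))\le i^{-4}$. So the positive and negative parts of $(w_v)$ have the same mass $\mu\in[1,C]$, and $\sum_v|w_v|v\le C$.

Let $U_-/h$ follow the normalized positive part, and $U_+/h$ the normalized negative part. Differentiation in $u$ verifies that

$$\Psi(u)=\int_0^\infty\min\{x,1\}\Big(\frac1x-\frac1{x+u}\Big)dx.$$

Since $F(1)\le12e^{\pi^2/6}$, we conclude that

$$\mathbb E\Psi(U_+)-\mathbb E\Psi(U_-)=\frac1\mu\int_0^\infty\frac{\min\{x,1\}}{xF(x/h)}\,dx\ge\frac h{\mu F(1)}\ge ch.\qquad\square$$

If $d/n$ is below a large constant, then $\mathcal C\lesssim\mathcal B^2$, and the bound for $\mathcal B$ suffices. Otherwise take $r=\lfloor d/(2G)\rfloor\asymp d/n$, so that $\lambda\asymp m/(kd)$. Set

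$$L=\lceil2\log_2r\rceil,\qquad h=c\min\{1,1/(\lambda L)\}\asymp\min\{1,\mathcal C\},$$

with $c$ small. If $h\le1/r$, then $h^2\le1/(\lambda r)\lesssim\mathcal B^2$, and again we are done.

If $h>1/r$, use the variables of Lemma 6. Their means are at most 2, and $\lambda hL^2\le L/(4e)$. Expanding the Poisson probabilities in powers of $\lambda U_\pm$ gives

$$\mathrm H^2(\pi_+,\pi_-)\le\|\pi_+-\pi_-\|_1\le\sum_{l>L}\frac{(2\lambda hL^2)^l}{l!}\le2^{-L}\le r^{-2}.$$

By concavity, $0\le\Psi(U_\pm)\le L^2\Psi(h)\lesssim h\log^3r$. For large $r$, all the conditions of Lemma 5 therefore hold, with $\Delta\gtrsim h$. This proves the bound for $\mathcal C$.

#### The term $\mathcal A$ and part (c)

**Lemma 7.** *Let $p_0$ be uniform on $2J$ distinct points $e_1^\pm,\dots,e_J^\pm$ of $\mathcal X\times\mathcal Y$. Define the score $\theta_W(x,y)=\sum_tW(t|x)\imath_W(t,y)$, computed under $p_0$. Suppose that for at least $2^{J/2}$ vectors $\sigma\in\{\pm1\}^J$ there is an encoder $W^\sigma$ with*

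$$\sigma_j\big(\theta_{W^\sigma}(e_j^+)-\theta_{W^\sigma}(e_j^-)\big)\ge\Gamma\ge1/2\qquad\text{for all }j.$$

*Then every estimator has, for some $p$, uniform error at least $c\,\Gamma\min\{1,\sqrt{J/m}\}$ with probability at least $1/10$.*

*Proof.* A Hamming ball of radius $J/20$ has at most $2^{0.3J}$ points. We can thus select at least $2^{J/5}$ of the given vectors at mutual distance at least $J/20$.

Let $\epsilon=\frac1{160}\min\{1,\sqrt{J/m}\}$ and $p_\sigma(e_j^\pm)=(1\pm\epsilon\sigma_j)/(2J)$, so that $\mathrm D(p_\sigma\|p_0)\le\epsilon^2$. For selected $\sigma\ne\sigma'$, Eq. (2) and data processing give

$$I_{p_\sigma}(W^\sigma)-I_{p_{\sigma'}}(W^\sigma)\ge\epsilon\Gamma/20-2\epsilon^2\ge\epsilon\Gamma/40.$$

A uniform error below $\epsilon\Gamma/80$ would therefore identify $\sigma$. But $m\mathrm D(p_\sigma\|p_0)\le J/160^2$. By Fano's inequality, or Pinsker's if only two vectors were selected, identification fails with probability at least $1/10$ for some $\sigma$. $\square$

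As a first application, let $2\le q\le\min\{k,n/2\}$, and let $J\ge n/4$ be the largest multiple of $q$ with $2J\le n$. Use inputs $(j,\pm1)$ for $j\in[J]$. Let $W^\sigma$ output $j\bmod q$ on $(j,\sigma_j)$, and a uniform residue on $(j,-\sigma_j)$.

With $Y=X$, the gap is $\Gamma=\log q$, and $q=\min\{k,\lfloor n/2\rfloor\}$ proves part (c). With $q=2$ and $Y=j\bmod2$, the gap is $\frac12\log3$. This gives the term $\mathcal A$ whenever $s$ is bounded by a constant.

For large $s$, each input must control about $s$ large score gaps independently. We arrange this by conditional disclosure of secrets. The protocol is due to (Liu, Vaikuntanathan and Wee, 2017), in a simplified form following (Alon, Beimel and Lasri, 2024). We verify the properties that we need.

By (Grolmusz, 2000), in the form used in (Dvir and Gopi, 2016), for every $b$ there are vectors $u_1,v_1,\dots,u_b,v_b$ over $\mathbb Z_6$, of dimension $\exp(O(\sqrt{\log b\log\log b}))$, with $\langle u_i,v_i\rangle=0$ and $\langle u_i,v_j\rangle\in\{1,3,4\}$ for $i\ne j$. Replace them by $(1,-u_i)$ and $(1,v_j)$, padded with zeros to dimension $h=\omega(b)$. Now $\langle u_i,v_i\rangle=1$, and for $i\ne j$ the product $\langle u_i,v_j\rangle$ vanishes modulo 2 or modulo 3.

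A *seed* is a uniform triple $(z,\zeta,\zeta')\in\mathbb Z_2\times\mathbb Z_2^h\times\mathbb Z_3^h$, and $z$ is its *secret*. For a set $E\subseteq[b]$ and an index $i\in[b]$, define

$$F_E(\zeta)=\sum_{j\in E}(-1)^{\langle\zeta,v_j\rangle}v_j\in\mathbb Z_3^h,\qquad \mathsf a=\zeta'+F_E(\zeta),$$

$$\mathsf b=(\mathsf b_1,\mathsf b_2)=(\zeta+zu_i,\ \langle u_i,\zeta'\rangle)\in\mathbb Z_2^h\times\mathbb Z_3.$$

The terms with $j\ne i$ in $\langle u_i,F_E(\zeta)\rangle$ and $\langle u_i,F_E(\mathsf b_1)\rangle$ agree modulo 3. Also, $(-1)^z-1\equiv z\pmod3$ for $z\in\{0,1\}$. Hence

$$\mathsf b_2=\langle u_i,\mathsf a-F_E(\mathsf b_1)\rangle-\mathbf 1[i\in E]\,(-1)^{\langle\mathsf b_1,v_i\rangle}z.$$

The triple $(z,\mathsf b_1,\mathsf a)$ is uniform. It follows that $(\mathsf a,\mathsf b)$ determines $z$ if $i\in E$, and is independent of $z$ otherwise. In particular, $\mathsf b$ alone is independent of $z$.

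Choose a constant integer $b_0$ such that $b\ge6\omega(b)$ for all $b\ge b_0$, and let $c_1=e^{-b_0}/4$. We may assume $s\ge b_0/c_1$. Set

$$b=\max\{b_0,\lfloor c_1\ell\rfloor\},\qquad B=\lfloor c_1s/b\rfloor,\qquad r=\lfloor b/(6h)\rfloor.$$

Then $B,r\ge1$, $Bb\asymp s$ and $r\gtrsim\ell/\omega(\ell)$.

Let $R$ consist of $B$ blocks of independent seeds. Each block has $r$ seeds marked $+$ and $r$ marked $-$, so it takes $(2\cdot6^h)^{2r}\le e^b$ values. The range $\mathcal R$ of $R$ thus satisfies $2^{Bb}|\mathcal R|\le e^s\le k\le n$. The inputs are pairs $x=(R,\nu)$ with $\nu\in[V]$, where $V$ is the largest multiple of $2^{Bb}$ for which $n'=|\mathcal R|V\le n$. Note that $n'\ge n/2$.

For each input $x$, block $l\in[B]$, index $i\in[b]$ and sign $\beta$, the point $e^\beta_{x,l,i}$ has input $x$. Its label consists of:

- the triple $(l,i,\beta)$;
- the messages $\mathsf b$ for index $i$ from all $2r$ seeds of block $l$;
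- the vector $\mathbf z$ of the $r$ secrets marked $\beta$ in block $l$.

There are at most $2Bb\,e^b\le2c_1s\,e^{b_0+\ell}\le d$ labels, and $J=n'Bb\asymp ns$ pairs of points.

Write a sign vector as $\sigma=(\sigma_x)$, with $\sigma_x\in\{\pm1\}^{[B]\times[b]}$. Call it *balanced* if, for each $R$, the vector $\sigma_{(R,\nu)}$ takes all its values equally often as $\nu$ varies. Since $q!\ge q^{q/2}$, the number of balanced vectors is at least $((2^{Bb})!)^{n'/2^{Bb}}\ge2^{J/2}$.

For balanced $\sigma$, let $T$ consist of $\sigma_x$ and the messages $\mathsf a$ of all seeds, where a seed marked $\beta$ in block $l$ uses $E=\{i:\sigma_x(l,i)=\beta\}$. This hard encoder has at most $2^{Bb}|\mathcal R|\le k$ outputs.

Under $p_0$, the variables $\sigma_X$, $R$ and $(l,i,\beta)$ are independent and uniform. Let $Y_0$ be the label with $\beta$ and $\mathbf z$ removed. Then $\beta$ is independent of $(T,Y_0)$, so the score equals

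$$\log\frac{P(Y_0|T)}{P(Y_0)}+\log\frac{P(\mathbf z|T,Y_0,\beta)}{P(\mathbf z|Y_0,\beta)}.$$

The first term is the same at $e^+_{x,l,i}$ and $e^-_{x,l,i}$. By the disclosure property and the independence of the seeds, the second is $r\log2$ if $\sigma_x(l,i)=\beta$, and zero otherwise. Lemma 7 with $\Gamma=r\log2$ gives the bound $c\min\{1,\mathcal A/\omega(\ell)\}$. This completes part (a).

#### Part (b)

Let $X$ be uniform on $k$ letters, let $Y$ be uniform and independent of $X$, and let $T=X$. Then $I(Y;T)=0$. Put $F=\sum_{t,y}|\hat p(t,y)-\hat p(y)/k|$.

Each summand is $|\Sigma|/m$, where $\Sigma$ is a sum of $m$ i.i.d. centered variables bounded by 1, with variance $v\asymp1/(kd)$. Hölder's inequality gives

$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge\frac{(mv)^{3/2}}{(mv+3m^2v^2)^{1/2}}.$$

Thus $\mathbb EF\gtrsim\min\{1,\sqrt{kd/m}\}$. Changing one sample point changes $F$ by at most $4/m$, and $\mathbb E\|\hat p_X-p_X\|_1\le\sqrt{k/m}$. By the inequalities of Pinsker, McDiarmid and Markov, with probability at least $1/2$,

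$$\sqrt{2\hat I(Y;T)}\ge F-\|\hat p_X-p_X\|_1\ge c\min\{1,\sqrt{kd/m}\}-C\sqrt{k/m}.$$

If the subtracted term is at most half the first, part (b) follows. Otherwise $\min\{1,kd/m\}\lesssim k/m\le\mathcal B^2$, and it follows from part (a).

### 6.4 Proof of Corollary 1

The lower bounds are those of Thm. 3, solved for $m$. Thm. 1 gives the upper bound for the plug-in estimate, and hence for $m^*$ when $d\le n$.

For $d>n$, a large multiple of the stated sample size satisfies $m/(nk)\ge\max\{C_0,(d/n)/\log(2+d/n)\}$. Then $\log(m/(nk))\gtrsim\log(2+d/n)$, and Thm. 2 applies. Finally, $s\ell^2\le\log^3k\lesssim k$, which gives the formula for $d\ge n$.

### 6.5 Proof of Thm. 4

The assumptions imply $k\le m$. Let $b=2\log(km)$, so that $2\le b\le4\log m$, and let $|\lambda|\le1/b$. For $x\le b$,

$$e^{\lambda x}-1-\lambda x\le\tfrac12\lambda^2x^2e^{|\lambda x|}\le C\lambda^2b\,(e^{-x}-1+x).$$

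For $x<0$ the last step uses $|\lambda|\le1/2$, and for $0\le x\le b$ it uses $e^{-x}-1+x\gtrsim\min\{x,x^2\}$. For $x>b$, the left side is at most $e^{x/2}\le e^{x-b/2}$. Substituting $x=\imath_W$ and using Eq. (3), we get

$$\log\mathbb E_{P_W}e^{\lambda(\imath_W-I(W))}\le C\lambda^2b\,I(W)+1/m.\tag{13}$$

Suppose $d\le n$. By Eq. (5), $b(D^*+1/m)\lesssim\rho$. The Donsker-Varadhan inequality and Eq. (13) give

$$|Z(W)|\le\inf_{0<\lambda\le1/b}\left(C\lambda b\,I(W)+\frac{D^*+1/m}\lambda\right)\lesssim\sqrt{\rho I(W)}+\rho.$$

Eq. (4) completes this case.

Suppose $d>n$. Then $\gamma=nk/m\le\rho$ and $b\,u_N/m\lesssim\rho$, where $N$ is the least power of two with $N\ge m/n$. For each $A\in\mathcal W_N$, apply Chernoff's bound with Eq. (13), using conditional Jensen as in Lemma 1(a). Choose $\lambda$ as above, with $Cu_N/m$ in place of $D^*$. By a union bound, it is likely that $|Z(A)|\lesssim\sqrt{\rho I(A)}+\rho$ for all $A\in\mathcal W_N$. Jensen's inequality and Eq. (8) then give

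$$|\mathbb EZ(W_N)|\lesssim\sqrt{\rho(I(W)+\gamma)}+\rho\lesssim\sqrt{\rho I(W)}+\rho.$$

Inserting this into Eq. (9), with Eq. (5), proves the first bound. The same estimate holds conditionally on $M\in[m/4,m]$, and inserting it into Eq. (11) proves the second.

## 7 Discussion

We have treated the simultaneous generalization bound of SST as a minimax problem. Its error has three sources: the assignment of inputs to clusters ($\mathcal A$), the additional freedom of soft assignments ($\mathcal B$), and the bias caused by rare labels ($\mathcal C$). Replacing the plug-in estimate reduces the last of these by a factor of order $\log(2+|\mathcal Y|/|\mathcal X|)$, and no estimator saves more.

For $k\le n$, our upper and lower bounds agree up to universal constants whenever $\mathcal A\lesssim\mathcal B$ or $\ell$ is bounded. This includes $d\ge n$, bounded $k$, and bounded $d$. In the remaining cases we have not removed the factor $\omega(\ell)=(\log k)^{o(1)}$. It enters only through the length of the disclosure protocol, so a shorter protocol would narrow the gap.

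We do not claim that the logarithms in Thm. 4 are necessary. Also, although $\tilde I$ can be evaluated efficiently, we have not studied how to optimize it. An iterative algorithm for the corrected objective, analogous to the usual IB iteration, would make Thm. 2 directly usable for clustering.
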